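# The Critical Temperature for Locality in Scalable MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty, Rege, Monteleoni and Chen (2026) certify value-locality in average-reward multi-agent reinforcement learning by a spectral condition, which softmax policies satisfy at high temperature. We determine how far that temperature can be lowered. Suppose each transition depends on at most $d$ actions and has total state sensitivity at most $\sigma<1$, and each agent plays a softmax of its own state with logit constant one. The certificate asks for $\tau>d/(2(1-\sigma))$. At $\sigma=0$, known information-contraction bounds show that order $\sqrt d$ is enough.

We prove that this gain disappears for every $\sigma>0$. The critical temperature is exactly the solution of $\sigma+d\tanh(1/(2\tau))=1$, which is within $1/(2d)$ of the certified value. Below it, we construct binary bounded-degree networks in which one agent has exponentially large influence on the value of a distant agent. If the same bounds also hold for outgoing influence, the certificate can be improved, and the critical temperature is $\Theta(\sqrt d+\sigma d/(1-\sigma))$.

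**Keywords:** Multi-agent Reinforcement Learning, Dobrushin Condition, Lower Bounds

## 1 Introduction

Scalable algorithms for networked multi-agent reinforcement learning replace each agent's value by a function of its $\kappa$-hop neighborhood. This requires *value-locality*: the states outside the neighborhood must matter exponentially little in $\kappa$. With average rewards there is no discount factor to provide this decay, so it has to be proved from the dynamics.

Chakraborty et al. (2026) prove it under the condition $\rho(H^\pi)<1$, where $H^\pi=E^{\mathrm s}+E^{\mathrm a}\Pi(\pi)$. The three matrices measure how transitions respond to states, how transitions respond to actions, and how the policy responds to states. For softmax policies $\Pi(\pi)$ is of order $1/\tau$, so a high temperature compensates for a strong action channel. A high temperature also costs reward, so we ask how much of it is needed.

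There is good reason to expect a large saving. The certificate adds the $d$ action influences on a transition and obtains order $d/\tau$. But agents randomize independently, and biasing $d$ independent coins by $1/\tau$ changes their joint law by only $O(\sqrt d/\tau)$. When transitions do not depend directly on the state, this observation can be iterated and gives locality at $\tau=O(\sqrt d)$. It is natural to expect a combined certificate of the form $\sigma+O(\sqrt d/\tau)<1$, where $\sigma$ bounds the row sums of $E^{\mathrm s}$.

Our first result (Theorem 1) rules this out. For every $\sigma>0$, locality can fail as soon as
$$\sigma+d\tanh\frac1{2\tau}>1 .$$
The reason is that the action channel can write the actions into an error-correcting code. The code leaves individual marginals almost unchanged, but it moves joint distributions far apart in Hamming distance. An arbitrarily weak state channel can read that distance.

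The exact construction lets one action affect many agents. Our second result (Theorems 2 and 3) settles the order of the critical temperature for *balanced* networks, in which outgoing influence obeys the same bounds as incoming influence. Write the certified temperature as $\frac12(d+\sigma d+\sigma^2d+\cdots)$. In balanced networks the first term can be replaced by $\sqrt d$, and the sum of the others cannot be improved beyond a constant factor.

| | Temperature needed for locality |
|---|---|
| Certificate of Chakraborty et al. | $d/(2(1-\sigma))$ |
| Incoming bounds, $\sigma=0$ (known methods) | $\Theta(\sqrt d)$ |
| Incoming bounds, $\sigma>0$ (Theorem 1) | exactly $1/\big(2\operatorname{artanh}\frac{1-\sigma}{d}\big)$ |
| Balanced networks (Corollary 4) | $\Theta\big(\sqrt d+\frac{\sigma d}{1-\sigma}\big)$ |

**Related work.** Average-reward locality was established by Qu et al. (2020) under a Dobrushin row-sum condition, which recent finite-sample work still assumes (Zhang et al., 2026). Chakraborty et al. (2026) made the condition policy-dependent. The square-root law at $\sigma=0$ comes from the theory of noisy circuits (Evans and Schulman, 1999; Polyanskiy and Wu, 2017). To our knowledge, earlier work does not determine whether these two mechanisms can be combined. Appendix A gives further comparisons.

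## 2 Setup and preliminaries

There are $n$ agents with finite state and action spaces. The kernel is $P(s'\mid s,a)=\prod_jP_j(s'_j\mid s,a)$. Agents act independently on their own states:
$$\pi_k(a_k\mid s_k)\propto e^{g_k(s_k,a_k)/\tau},\qquad |g_k(x,a)-g_k(y,a)|\le1 .$$
A logit constant $L$ is handled by replacing $\tau$ with $\tau/L$. We write $T$ for the one-step expectation operator of the induced state chain, and assume that the chain is irreducible.

**Oscillations and sensitivities.** Let $\delta_i(f)$ be the largest change in $f$ caused by changing coordinate $i$, and let $\operatorname{osc}f=\max f-\min f$. The entries $E^{\mathrm s}_{j\leftarrow i}$ and $E^{\mathrm a}_{j\leftarrow i}$ are the largest total variation changes in $P_j(\cdot\mid s,a)$ caused by changing $s_i$ and $a_i$, respectively. The matrix $C^\pi$ is defined like $E^{\mathrm s}$, after averaging $P_j$ over $a\sim\pi(\cdot\mid s)$. The policy sensitivity matrix $\Pi(\pi)$ is diagonal here, with entries at most
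$$p:=\tanh\frac1{2\tau}\le\frac1{2\tau}$$
(Appendix B.1). The one-step lemma of Chakraborty et al. states that $\delta(Tf)\le(H^\pi)^\top\delta(f)$ for every $f$.

**Two classes of networks.** Fix an integer $d\ge1$ and $\sigma\in[0,1)$.

- In $\mathcal M_{\rm in}(d,\sigma)$, every row of $E^{\mathrm a}$ has at most $d$ nonzero entries and every row of $E^{\mathrm s}$ sums to at most $\sigma$.
- In $\mathcal M_{\rm bal}(d,\sigma)$, these bounds hold for the columns as well.

In both classes $\rho(H^\pi)\le\|H^\pi\|_\infty\le\sigma+dp$.

**Locality and its failure.** Draw an edge $i\to j$ when $E^{\mathrm s}_{j\leftarrow i}+E^{\mathrm a}_{j\leftarrow i}>0$. For a reward $r_j(s_j)\in[0,1]$ with stationary mean $\bar r_j$, let $h_j$ solve the Poisson equation $h_j-Th_j=r_j-\bar r_j$.

A class is *value-local at* $\tau$ if there are $C<\infty$ and $\lambda<1$, uniform over its systems, policies and rewards, such that
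$$|h_j(x)-h_j(y)|\le C\lambda^\kappa$$
whenever $x$ and $y$ agree on all agents that reach $j$ in at most $\kappa$ steps. A sufficient condition is a uniform bound
$$\operatorname{osc}(T^tf)\le C'\lambda^t\|\delta(f)\|_1\qquad\text{for all }f,t.\tag{1}$$
Indeed, (1) gives $h_j(x)-h_j(y)=\sum_t\big(T^tr_j(x)-T^tr_j(y)\big)$, and the terms with $t\le\kappa$ vanish.

Our examples fail in a much stronger sense. A class has *long memory at* $\tau$ if it contains systems with $n\to\infty$ such that:

- states and actions are binary;
- degrees are bounded above, and the local transition probabilities are bounded away from zero, independently of $n$;
- for some $c>0$, there are agents $i,j$ at distance at least $c\log n$ with $\delta_i(h_j)\ge e^{cn}$.

The *critical temperatures* $\tau_{\rm in}(d,\sigma)$ and $\tau_{\rm bal}(d,\sigma)$ are the suprema of the temperatures at which the two classes are not value-local.

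## 3 The exact threshold under incoming bounds

**Theorem 1 (Exact critical temperature).** *Let $d\ge1$ and $0<\sigma<1$. The class $\mathcal M_{\rm in}(d,\sigma)$ is value-local if $\sigma+dp<1$ and has long memory if $\sigma+dp>1$. Consequently*
$$\frac d{2(1-\sigma)}-\frac1{2d}\ \le\ \tau_{\rm in}(d,\sigma)=\frac1{2\operatorname{artanh}\frac{1-\sigma}d}\ \le\ \frac d{2(1-\sigma)} .$$
*When $p\le1/2$, the long-memory examples also satisfy $\|C^\pi\|_\infty\le\sigma+p$.*

The proof reverses the one-step oscillation bound. Suppose a signal can be decoded from one layer of agents with Lipschitz constant $K$. We build a next layer from which the same signal can be decoded with constant close to $K/(\sigma+dp)$. After finitely many layers, a steep threshold function can be decoded within the state budget $\sigma$. Feeding the decoded value back along an expander preserves a bit for exponentially long. Full details are in Appendix B.

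**A discontinuity at zero state coupling.** The Evans–Schulman bound gives $\tau_{\rm in}(d,0)\le2\sqrt d+1$ (Appendix B.1). For $d=100$, the critical temperature is therefore at most $21$ when $\sigma=0$, and it exceeds $49.99$ for every $\sigma>0$. The square-root guarantee does not survive arbitrarily small state coupling, when smallness is measured in Dobrushin's row-sum norm.

**Closed-loop marginals do not certify locality.** The inequality $C^\pi\preceq H^\pi$ is very loose in these examples. Taking $d$ large, $\sigma$ small and $\tau=d/3$ makes $\|C^\pi\|_\infty$ arbitrarily small, and the system still has long memory. A row-sum test on $C^\pi$ is valid when next-state coordinates are independent given the current state, but shared actions remove that independence. The theorems of Chakraborty et al. use $H^\pi$ and are unaffected. Theorem 1 shows that $C^\pi$ cannot be substituted for it.

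## 4 Lowering the temperature in balanced networks

Bounds on outgoing influence allow an improvement.

**Theorem 2 (Locality beyond the spectral certificate).** *Let $\sigma\le1/100$ and $\tau\ge30\sqrt d+1500\,\sigma d$. Every system in $\mathcal M_{\rm bal}(d,\sigma)$ satisfies*
$$\operatorname{osc}(T^tf)\le2\sqrt d\;2^{-t}\,\|\delta(f)\|_1\qquad\text{for all }f,t .$$

There is no restriction on the alphabet sizes or on the number of states a transition reads, and transition probabilities may vanish. At $\sigma=d^{-1/2}$ the theorem covers systems with $\rho(H^\pi)$ of order $\sqrt d$.

The proof measures action dependence by martingale differences and state dependence by a local Lipschitz bound. To estimate the effect of one action, we temporarily freeze the policies of the agents it affects. The error from freezing is controlled by orthogonality and costs $\sqrt d/\tau$. What remains has to pass through the state channel and costs $\sigma d/\tau$. Both costs are necessary.

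**Theorem 3 (Matching examples).** *There is a universal constant $c_0$ such that $\mathcal M_{\rm bal}(d,\sigma)$ has long memory in each of the following cases:*

1. *$p^2d\ge c_0$;*
2. *$d\ge258$ and $\sigma(1+pd/6200)>1$.*

The first case is the classical majority construction. The second uses a code on the lines of an affine plane, and stores the signal in the noise rate of the codewords.

**Corollary 4 (Balanced critical temperature).** *There are universal constants $c,d_0>0$ such that for all $d\ge d_0$ and $\sigma\in[0,1)$,*
$$c\Big(\sqrt d+\frac{\sigma d}{1-\sigma}\Big)\ \le\ \tau_{\rm bal}(d,\sigma)\ \le\ 30\sqrt d+\frac{1500\,\sigma d}{1-\sigma}.$$

All proofs are in Appendix C.

**Truncated evaluation and improvement.** Chakraborty et al. approximate the bias function $h^\pi$ by $\widehat h_\kappa=\sum_{t\le\kappa}T^t(r^\pi-\bar r^\pi)$. Their analysis of the block KL-proximal step loses $4B_\kappa$, where $B_\kappa=\frac12\operatorname{osc}(\widehat h_\kappa-h^\pi)$. Summing Theorem 2 over $t>\kappa$ gives $B_\kappa\le\sqrt d\,2^{-\kappa}\|\delta(r^\pi)\|_1$. Their one-step guarantee thus keeps an exponentially small error for baseline policies at the lower temperature.

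## 5 Conclusion

Under incoming bounds with $\sigma>0$, the temperature required by the spectral certificate can be lowered by at most $1/(2d)$. In balanced networks it can be lowered by a factor of order $\min\{\sqrt d,1/\sigma\}$, and no further.

These are worst-case statements, and the degrees of the examples are large constants. The lower bounds apply to any policy class that contains the own-state policies. Theorem 2 is proved only for own-state policies, and its constants are not optimized.

## Appendix A. Related work

The oscillation method is due to Dobrushin (1968), and Simon (1979) showed that the constant in his uniqueness condition is sharp. Mean-field examples attain such thresholds by averaging many inputs. With only $d$ noisy actions per transition, majority voting gives failure only up to $\tau$ of order $\sqrt d$ (see Evans and Schulman, 2003). Theorem 1 reaches the full threshold for every $d$.

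Information contraction in networks goes back to Dawson (1975) and Evans and Schulman (1999). Polyanskiy and Wu (2017) give percolation bounds for both relative entropy and total variation. Those bounds attach one coefficient to each node, so they do not use the smallness of individual state influences. Theorem 2 uses both kinds of smallness.

Wang (2026) finds a sharp Euclidean threshold for deterministic affine logit maps, together with a signed example that beats a Dobrushin bound by a square-root factor. Our setting has nonlinear stochastic transitions and correlated states. Shihab (2026) lower-bounds communication rounds in the discounted setting.

We borrow the use of restoring stages wired along an expander from von Neumann (1956) and Pippenger (1985). The resampling step in Lemma 9 is the usual Efron–Stein argument.

## Appendix B. Proofs from Section 3

In all examples, states and actions lie in $\{\pm1\}$ and $g_k(x,a)=xa/2$. Thus $\mathbb E[a_k\mid s_k]=ps_k$. We write $\operatorname{clip}_I$ for projection onto an interval $I$.

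### B.1 Standard estimates

The likelihood ratio $R=\pi_k(\cdot\mid x)/\pi_k(\cdot\mid y)$ has mean one under $\pi_k(\cdot\mid y)$. It takes values in an interval $[u,v]$ with $v/u\le e^{2/\tau}$. If $u<v$, convexity bounds the total variation distance by
$$\mathbb E(R-1)_+\le\frac{(v-1)(1-u)}{v-u}\le\frac{(\sqrt v-\sqrt u)^2}{v-u}\le p .$$
We also have
$$|R-1|\le\varepsilon:=e^{2/\tau}-1.\tag{2}$$

Now suppose $\sigma=0$. Polyanskiy and Wu (2017, Theorem 3 and Corollary 7) show two facts. The KL and $\chi^2$ contraction coefficients of a channel coincide. In a Bayesian network, the coefficient from the source to a node is at most the sum over paths of the products of node coefficients.

By (2), every action node has coefficient at most $\varepsilon^2$. There are at most $d^t$ paths from the initial state to $s_j^t$, and each contains $t$ action nodes. The $\chi^2$ coefficient dominates the squared total variation distance between any two rows of a channel. Hence $\operatorname{osc}(T^tr_j)^2\le(d\varepsilon^2)^t$, and
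$$\tau_{\rm in}(d,0)\le2/\log(1+d^{-1/2})\le2\sqrt d+1 .$$

### B.2 From restoring cells to long memory

A *restoring cell* is a finite set of agents, arranged in layers $0,\dots,\ell_*$, with the following properties.

- Transitions in layer $0$ depend only on an input $z\in[-1,1]$. For a distinguished agent in this layer, the probability of $+1$ is a nonconstant affine function of $z$.
- Transitions in layer $\ell\ge1$ depend only on the states and actions of layer $\ell-1$.
- All local transition probabilities are at least some $p_0>0$.
- The output $Z\in[-1,1]$ is a function of the states and actions of the last layer. If $|z|\ge1/2$ and the layers are drawn in succession, then $\operatorname{sign}(z)Z\ge3/4$ with probability at least $79/80$.

There is a universal $b$ for which arbitrarily large $b$-regular graphs have all nontrivial eigenvalues of the normalized adjacency matrix $W$ in $[-1/20,1/20]$ (Lubotzky et al., 1988). Place a copy of the cell at each of the $R$ vertices of such a graph. Let each cell's input be the average output of its neighbors.

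**Lemma 5.** *These networks have long memory.*

*Proof.* The degrees are bounded, and $n$ is a constant multiple of $R$.

Prepare the state at time $0$ by running every cell for $\ell_*+1$ steps with its input held at $+1$. Call a time *good* if the set $B$ of cells with output below $3/4$ has size at most $R/20$. At a good time,
$$\Big\|W\mathbf 1_B-\frac{|B|}R\mathbf 1\Big\|_2^2\le\frac R{8000}.$$
So at most $(R/8000)(40/3)^2<R/40$ cells have more than $1/8$ of their neighbors in $B$. Every other cell has input at least $\frac78\cdot\frac34-\frac18>\frac12$.

Given the history up to time $t$, the outputs at time $t+\ell_*+1$ are independent responses to the inputs at time $t$. By Hoeffding's inequality, the probability that more than $R/40$ cells with input at least $1/2$ fail is at most $e^{-R/3200}$. The same bound applies to the outputs at times $0,\dots,\ell_*$, which come from the preparation.

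Hence each time $t<t_*:=\lfloor e^{R/3200}/10\rfloor$ is good with probability at least $0.9$, and the expected average output at that time exceeds $0.4$. Preparing with input $-1$ gives expected average output below $-0.4$ in the same way.

The average input equals the average output. Let $r$ be the average of $r_j=\mathbf 1\{s_j=1\}$ over the distinguished agents, and let $h$ be the corresponding average of the $h_j$. Under either preparation, the Poisson equation gives
$$\sum_{t=1}^{t_*}\big(\mathbb E\,r(s^t)-\bar r\big)=\mathbb E\,h(s^1)-\mathbb E\,h(s^{t_*+1}).$$
Subtracting the two identities shows that $\operatorname{osc}h\ge c_1t_*$ for a constant $c_1>0$. Therefore some distinguished agent $j$ has $\operatorname{osc}h_j\ge c_1t_*$.

Let $U$ be the undirected ball of radius $c\log n$ around $j$, with $c$ small enough that $|U|\le\sqrt n$. One step from any two states can be coupled to agree on $U$ with probability at least $p_0^{|U|}$. Thus
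$$\operatorname{osc}h_j\le1+\operatorname{osc}(Th_j)\le1+\big(1-p_0^{|U|}\big)\operatorname{osc}h_j+\sum_{i\notin U}\delta_i(h_j).$$
It follows that $\sum_{i\notin U}\delta_i(h_j)\ge p_0^{\sqrt n}c_1t_*-1$, so one of the terms is exponentially large in $n$. ∎

### B.3 Reversing the oscillation bound

Assume $\Lambda:=\sigma+dp>1$. Choose $\eta\le1/2$, the reciprocal of an integer, such that $\mu:=(1-\eta)^4\Lambda>1$. Set $K_*=d(d+1)/\eta$. On $\mathbb R^G$ we use the norm $\|m\|=\frac1{2G}\sum_g|m_g|$.

**Lemma 6.** *Let $K\ge K_*$ and let $N/(1-\eta)$ be an integer. Suppose $u,v:\{\pm1\}^N\to[0,1]$ satisfy $\delta_i(u)\le K/N$ and $\delta_i(v)\le K/(pN)$ for all $i$. Then there are $G$, a map $m(x,a)\in[-1+\eta,1-\eta]^G$, and a $(K/\mu)$-Lipschitz function $F:\mathbb R^G\to[0,1]$ such that*
$$F(m(x,a))=\frac{\sigma u(x)+dp\,v(a)}\Lambda .\tag{3}$$
*A binary transition with mean $m_g(x,a)$ reads at most $d$ actions and has total state sensitivity at most $\sigma$.*

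*Proof.* Pad $a$ with constant entries $+1$ to length $N/(1-\eta)$. For every $d$-tuple $g=(k_1,\dots,k_d)$ of positions, with repetition allowed, put
$$m_g(x,a)=(1-\eta)\Big(1-\frac{2\sigma u(x)}K\Big)a_{k_1}\cdots a_{k_d}.\tag{4}$$
Total variation is half the difference of means, so each state has influence at most $\sigma/N$.

Take two pairs $(x,a)$ and $(\tilde x,\tilde a)$. Write $\Delta u=|u(x)-u(\tilde x)|$ and $\Delta v=|v(a)-v(\tilde a)|$. We claim that
$$\|m(x,a)-m(\tilde x,\tilde a)\|\ge\frac{(1-\eta)^4}K\,(\sigma\Delta u+dp\,\Delta v).\tag{5}$$
Let $\theta\le1-\eta$ be the fraction of padded positions at which the actions differ. Then $p\Delta v\le K\theta/(1-\eta)$. The action products in (4) differ on a fraction $\omega=\frac12(1-(1-2\theta)^d)$ of the tuples. On those tuples, half the difference of means is at least $(1-\eta)(1-2/K)\ge(1-\eta)^2$. On the others it equals $(1-\eta)\sigma\Delta u/K$.

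If $\theta\le\eta/d$, then $(1-\eta)d\theta\le d\theta(1-\theta)^{d-1}\le\omega\le\eta$. The left side of (5) is then at least
$$(1-\eta)^3d\theta+(1-\eta)^2\sigma\Delta u/K,$$
which proves (5) in this case.

If $\theta>\eta/d$, then $\omega\ge\min\{\theta,1-\theta\}\ge\eta/d\ge(d+1)/K$. Now (5) follows because $\sigma\Delta u+dp\Delta v\le d+1$.

By (5), equation (3) defines a $(K/\mu)$-Lipschitz function on the range of $m$. Extend it to $\mathbb R^G$ by McShane's formula $y\mapsto\min_{m}\{F(m)+(K/\mu)\|y-m\|\}$, where $m$ runs over that range, and clip to $[0,1]$. ∎

### B.4 Proof of Theorem 1

If $\Lambda<1$, the one-step lemma gives $\operatorname{osc}(T^tf)\le\|\delta(T^tf)\|_1\le\Lambda^t\|\delta(f)\|_1$, which is (1).

Suppose $\Lambda>1$. Choose $\ell_*$ with $\mu^{\ell_*}\ge2/\sigma$, and set $K_\ell=K_*\mu^{\ell_*-\ell}$. We build a restoring cell in which layer $\ell$ consists of $G_\ell$ groups of equal size. Given the previous layer, the states in group $g$ are independent with mean $m_g^{(\ell)}$. Each layer comes with a $K_\ell$-Lipschitz function $F_\ell:\mathbb R^{G_\ell}\to[0,1]$.

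**First layer.** Layer $0$ has one group, with
$$m^{(0)}=\sigma z/K_*,\qquad F_0(m)=\operatorname{clip}_{[0,1]}\big(\tfrac12+K_*m/\sigma\big).$$
The Lipschitz constant of $F_0$ is $2K_*/\sigma\le K_0$. The value $F_0(m^{(0)})$ is $1$ for $z\ge1/2$ and $0$ for $z\le-1/2$.

**Inductive step.** Let $\hat x$ and $\hat a$ be the vectors of group averages of the states and actions in layer $\ell$. Put
$$u_\ell(x)=F_\ell(\hat x),\qquad v_\ell(a)=F_\ell(\hat a/p).$$
If the layer has $N$ agents, then $\delta_i(u_\ell)\le K_\ell/N$ and $\delta_i(v_\ell)\le K_\ell/(pN)$.

Both $\hat x$ and $\hat a/p$ have conditional mean $m^{(\ell)}$. By Chebyshev's inequality, we can take the groups so large that $u_\ell$ and $v_\ell$ are both within $1/(8(\ell_*+1))$ of $F_\ell(m^{(\ell)})$, except with probability $1/(80(\ell_*+1))$. This holds uniformly in $m^{(\ell)}$. We also arrange that $N/(1-\eta)$ is an integer. For $\ell<\ell_*$, Lemma 6 then supplies $m^{(\ell+1)}$ and $F_{\ell+1}$.

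**Output.** Let $Z=2u_{\ell_*}-1$. By (3), $F_{\ell+1}(m^{(\ell+1)})$ is a convex combination of $u_\ell$ and $v_\ell$. Hence $|u_{\ell_*}-F_0(m^{(0)})|\le1/8$ with probability at least $79/80$, and the cell is restoring.

**Sensitivities.** Layers $\ell\ge1$ obey the incoming bounds by Lemma 6. Layer $0$ reads no actions. Its input has $\|\delta(z)\|_1\le2K_*$, so its total state sensitivity is at most $\sigma$. Lemma 5 now gives long memory within $\mathcal M_{\rm in}(d,\sigma)$.

Averaging (4) over the policy replaces the action product by $\prod_{k\in S}(px_k)$, where $S$ is the set of actual actions that occur an odd number of times. The corresponding row of $C^\pi$ sums to at most $\sigma+|S|p^{|S|}$. This is at most $\sigma+p$ when $p\le1/2$.

Finally, the bounds on $\tau_{\rm in}$ follow from $y\le\operatorname{artanh}y\le y/(1-y^2)$ with $y=(1-\sigma)/d$. ∎

## Appendix C. Proofs from Section 4

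### C.1 Proof of Theorem 2

Let $\varepsilon$ be as in (2). Since $\varepsilon\le3/\tau$, the hypotheses give
$$\sigma\le1/100,\qquad\varepsilon^2d\le1/100,\qquad\varepsilon\sigma d\le1/500 .$$

Write $\pi_s=\pi(\cdot\mid s)$, let $\pi_s\phi$ denote an expectation, and let $\|\cdot\|_s$ be the norm of $L^2(\pi_s)$. For a vector $c$ and a set $D$, write $c_D=\sum_{i\in D}c_i$ and $c^D=\prod_{i\in D}c_i$. If $x=s$ off $D$, then (2) gives
$$\pi_x\le(1+\varepsilon)^{|D|}\pi_s,\qquad\|\pi_x/\pi_s\|_s\le e^{\varepsilon^2|D|/2}.\tag{6}$$

Call a map $\gamma$ from states to $\mathbb R_+^n$ *$K$-stable* if
$$\gamma_j(x)\le K^{|D|}\gamma_D(s)\quad\text{whenever }j\in D\text{ and }x=s\text{ off }D .$$
We attach two such vector-valued maps to a function $Q(s,a)$, only the second of which is required to be stable.

- The *action profile* $\alpha_k(s)$ is the $L^2(\pi_s)$ norm of the $k$-th martingale difference of $Q(s,\cdot)$, when $a_1,\dots,a_n$ are revealed in order.
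- A *state envelope* is a $2$-stable map $\beta$ such that $\|Q(x,\cdot)-Q(s,\cdot)\|_s\le e^{\varepsilon^2|D|}\beta_D(s)$ whenever $x=s$ off $D$.

Fix $Q$ with profile $\alpha$ and envelope $\beta$. One backup produces
$$V(s)=\pi_sQ(s,\cdot),\qquad Q^+(s,a)=\sum_yP(y\mid s,a)V(y).$$

For a positive vector $w$, define $[\gamma]_w=\max_s\sum_j\gamma_j(s)^2/w_j$. Let $N_k=\{j:E^{\mathrm a}_{j\leftarrow k}>0\}$, and update the weights by
$$w_k^+=\frac13\Big(w_k+\frac1\sigma\sum_jE^{\mathrm s}_{j\leftarrow k}w_j+\frac1d\,w_{N_k}\Big).$$
The middle term is omitted if $\sigma=0$. The row bounds give $\|w^+\|_1\le\|w\|_1$.

**Lemma 7 (Policy step).** *The map $\gamma=\beta+\varepsilon\alpha$ is $3$-stable, and $|V(x)-V(s)|\le e^{2\varepsilon^2|D|}\gamma_D(s)$ whenever $x=s$ off $D$.*

*Proof.* Put $m=|D|$ and $\phi=Q(s,\cdot)$. Let $\phi_k$ be the martingale differences of $\phi$ under $\pi_s$. For $k\notin D$ the law of $a_k$ is the same under $\pi_x$, so $\phi_k$ is also a $k$-th martingale difference under $\pi_x$. In particular, $\pi_x\phi_k=0$.

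Let $R_l=\pi_l(\cdot\mid x_l)/\pi_l(\cdot\mid s_l)$. For $k\in D$, the function $\phi_k$ has mean zero in $a_k$ under $\pi_s$, so
$$|\pi_x\phi_k|=\Big|\pi_s\Big[\phi_k(R_k-1)\prod_{l\in D\setminus\{k\}}R_l\Big]\Big|\le\varepsilon e^{\varepsilon^2m/2}\alpha_k(s).$$
By (6), $|\pi_x[Q(x,\cdot)-\phi]|\le e^{3\varepsilon^2m/2}\beta_D(s)$. Adding these bounds proves the estimate on $V$.

For stability, let $j\in D$ and decompose
$$Q(x,\cdot)=\pi_s\phi+\sum_{k\notin D}\phi_k+\sum_{k\in D}\phi_k+\big(Q(x,\cdot)-\phi\big).$$
The $j$-th martingale projection under $\pi_x$ annihilates the first two terms. Hence
$$\alpha_j(x)\le(1+\varepsilon)^{m/2}\big(\alpha_D(s)+e^{\varepsilon^2m}\beta_D(s)\big)\le2^m\big(\alpha_D(s)+\beta_D(s)\big).$$
Together with the stability of $\beta$, this gives $\gamma_j(x)\le(1+\varepsilon)2^m\gamma_D(s)\le3^m\gamma_D(s)$. ∎

**Lemma 8 (State channel).** *$Q^+$ has a state envelope $\beta^+$ with*
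$$[\beta^+]_{w^+}\le864\,\sigma^2\big(\varepsilon^2[\alpha]_w+[\beta]_w\big).$$

*Proof.* Let $\gamma_j^*(y)$ be the maximum of $\gamma_j$ over states that agree with $y$ off $j$. Then $\gamma_j\le\gamma_j^*\le3\gamma_j$. Define
$$c_j(s,a)=\sum_yP(y\mid s,a)\gamma_j^*(y),\qquad\beta_i^+(s)=4\sum_jE^{\mathrm s}_{j\leftarrow i}\|c_j(s,\cdot)\|_s .$$

Let $x=s$ off $D$, and put $m=|D|$ and $\theta_j=\sum_{i\in D}E^{\mathrm s}_{j\leftarrow i}$. The column bound gives $\|\theta\|_1\le\sigma m$. Minkowski's inequality gives
$$\|\langle\theta,c(s,\cdot)\rangle\|_s\le\tfrac14\beta_D^+(s).\tag{7}$$
Fix $a$ and abbreviate $c=c(s,a)$. For any nonnegative vector $t$, summing over subsets $S$ gives
$$\sum_St^S\le e^{\|t\|_1},\qquad\sum_St^Sc_S\le e^{\|t\|_1}\langle t,c\rangle.\tag{8}$$

*The envelope inequality.* Couple $X\sim P(\cdot\mid x,a)$ and $Y\sim P(\cdot\mid s,a)$ maximally in each coordinate, independently across coordinates. Let $D'$ be their disagreement set, and put $\zeta=e^{2\varepsilon^2}-1\le3\varepsilon^2$. By Lemma 7,
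$$|V(X)-V(Y)|\le(1+\zeta)\sum_j\sum_{S\not\ni j}\zeta^{|S|}\,\mathbf 1\{S\cup\{j\}\subseteq D'\}\,\gamma_j(Y).$$
For a given term, redraw the coordinates of $Y$ in $S\cup\{j\}$ to obtain $\tilde Y$. This vector has the law of $Y$ and is independent of the indicator. Stability gives $\gamma_j(Y)\le3^{|S|+1}(\gamma_j+\gamma_S)(\tilde Y)$. Taking expectations and using (8),
$$\begin{aligned}|Q^+(x,a)-Q^+(s,a)|&\le3(1+\zeta)\sum_j\theta_j\sum_S(3\zeta\theta)^S(c_j+c_S)\\&\le3(1+\zeta)e^{3\zeta\sigma m}(1+3\zeta\sigma m)\langle\theta,c\rangle\\&\le4e^{\varepsilon^2m}\langle\theta,c\rangle .\end{aligned}$$
Now (7) gives the envelope inequality.

*Stability.* There are probability measures $\nu_l$ with $P_l(\cdot\mid x,a)\le P_l(\cdot\mid s,a)+\theta_l\nu_l$. Expand the product of these inequalities. The term indexed by $S$ is $\theta^S$ times a law that can be coupled with $P(\cdot\mid s,a)$ to agree off $S$. The stability of $\gamma$ and (8) therefore give
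$$\begin{aligned}c_j(x,a)&\le c_j+3\sum_{S\ne\emptyset}(3\theta)^S(c_j+c_S)\\&\le\big(1+3(e^{3\sigma m}-1)\big)c_j+9e^{3\sigma m}\langle\theta,c\rangle\\&\le e^{9\sigma m}\big(c_j+9\langle\theta,c\rangle\big).\end{aligned}$$
By (6), (7) and the column bound, every $i\in D$ satisfies
$$\beta_i^+(x)\le(1+\varepsilon)^{m/2}e^{9\sigma m}\big(\beta_i^+(s)+9\sigma\beta_D^+(s)\big)\le2^m\beta_D^+(s).$$

*Size.* Jensen's inequality gives $\|c_j(s,\cdot)\|_s^2\le9\,T(\gamma_j^2)(s)$. By Cauchy–Schwarz and the definition of $w^+$,
$$\beta_i^+(s)^2\le16\cdot3\sigma w_i^+\cdot9\sum_jE^{\mathrm s}_{j\leftarrow i}\frac{T(\gamma_j^2)(s)}{w_j}.$$
Divide by $w_i^+$ and sum over $i$ using the row bound. This gives $[\beta^+]_{w^+}\le432\sigma^2[\gamma]_w$. Finally, $[\gamma]_w\le2\varepsilon^2[\alpha]_w+2[\beta]_w$. ∎

**Lemma 9 (Action channel).** *The action profile $\alpha^+$ of $Q^+$ satisfies*
$$[\alpha^+]_{w^+}\le7\varepsilon^2d\,[\alpha]_w+7d^2[\beta]_w .$$

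*Proof.* Fix $s$, and draw $A\sim\pi_s$ and $Y\sim P(\cdot\mid s,A)$. For a random variable $Z$, put
$$\Delta_kZ=\mathbb E[Z\mid A_{\le k}]-\mathbb E[Z\mid A_{<k}].$$
Then $\alpha_k^+(s)^2=\mathbb E(\Delta_kV(Y))^2$, and orthogonality gives $\sum_k\mathbb E(\Delta_kZ)^2\le\mathbb EZ^2$.

Fix a reference state $o$. Let $y^{[k]}$ equal $o$ on $N_k$ and $y$ elsewhere. Freeze the policies on $N_k$ by defining $V_k(y)=\pi_{y^{[k]}}Q(y,\cdot)$. For a nonempty set $S$, put
$$\chi_{S,y}(a)=\prod_{j\in S}\Big(\frac{\pi_j(a_j\mid o_j)}{\pi_j(a_j\mid y_j)}-1\Big),\qquad G_S(y)=\pi_y\big[Q(y,\cdot)\chi_{S,y}\big].$$
Expanding the likelihood ratio gives
$$V=V_k-\sum_{\emptyset\ne S\subseteq N_k}G_S.\tag{9}$$
The key point is that $G_S$ does not depend on $k$.

*The correction terms.* The functions $\chi_{S,y}$ are orthogonal in $L^2(\pi_y)$ and have norm at most $\varepsilon^{|S|}$. Those with $\max S=j$ lie in the $j$-th martingale difference space. With $\omega(S)=\varepsilon^{2|S|}w_{\max S}$, Bessel's inequality gives
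$$\sum_{S\ne\emptyset}\frac{G_S(y)^2}{\omega(S)}\le\sum_j\frac{\alpha_j(y)^2}{w_j}\le[\alpha]_w .$$
Since $|N_k|\le d$,
$$\sum_{\emptyset\ne S\subseteq N_k}\omega(S)\le\varepsilon^2e^{\varepsilon^2d}w_{N_k}\le3d\varepsilon^2e^{\varepsilon^2d}w_k^+ .$$
Apply Cauchy–Schwarz in $S$, and then orthogonality in $k$ for each fixed $S$:
$$\begin{aligned}\sum_k\frac1{w_k^+}\,\mathbb E\Big(\sum_{\emptyset\ne S\subseteq N_k}\Delta_kG_S(Y)\Big)^2&\le3d\varepsilon^2e^{\varepsilon^2d}\sum_{S\neq\emptyset}\frac{\sum_k\mathbb E(\Delta_kG_S(Y))^2}{\omega(S)}\\&\le3d\varepsilon^2e^{\varepsilon^2d}[\alpha]_w .\end{aligned}$$

*The frozen term.* Resample $A_k$, and redraw the coordinates of $Y$ in $N_k$ using the new action vector. Call the result $Y'$. The other coordinates do not depend on $A_k$, so
$$\Delta_kV_k(Y)=\mathbb E[V_k(Y)-V_k(Y')\mid A_{\le k}].$$
Since $Y^{[k]}=(Y')^{[k]}$, the two values of $V_k$ use the same action law. By (6) and the envelope inequality,
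$$|V_k(Y)-V_k(Y')|^2\le e^{3\varepsilon^2d}\beta_{N_k}(Y)^2\le3d\,w_k^+e^{3\varepsilon^2d}\sum_{j\in N_k}\frac{\beta_j(Y)^2}{w_j}.$$
Each $j$ lies in at most $d$ of the sets $N_k$. Hence
$$\sum_k\frac{\mathbb E(\Delta_kV_k(Y))^2}{w_k^+}\le3d^2e^{3\varepsilon^2d}[\beta]_w .$$
Combine the two estimates through (9), using $(u+v)^2\le2u^2+2v^2$ and $6e^{0.03}<7$. ∎

**Completing the proof.** Put $\Phi=[\alpha]_w+50d^2[\beta]_w$. By Lemmas 8 and 9, one backup gives
$$\Phi^+\le\big(7\varepsilon^2d+43200\,\varepsilon^2\sigma^2d^2\big)[\alpha]_w+\big(0.14+864\sigma^2\big)50d^2[\beta]_w\le\tfrac14\Phi .$$

Start from $Q(s,a)=f(s)$, with $\alpha=0$, the constant envelope $\beta=\delta(f)$, and any positive $w$. After $t$ backups $V=T^tf$. Denote the corresponding quantities by $\gamma^{(t)}$, $w^{(t)}$ and $\Phi_t$. Then
$$[\gamma^{(t)}]_{w^{(t)}}\le\frac{\Phi_t}{25d}\le2d\,4^{-t}\sum_j\frac{\delta_j(f)^2}{w_j}.$$
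Apply Cauchy–Schwarz, use $\|w^{(t)}\|_1\le\|w\|_1$, and let $w\downarrow\delta(f)$. The map $\gamma^{(t)}$ does not depend on $w$, so
$$\max_s\|\gamma^{(t)}(s)\|_1\le\sqrt{2d}\,2^{-t}\|\delta(f)\|_1 .$$

Given states $x$ and $y$, let $Z_u$ have independent coordinates equal to $y_i$ with probability $u$ and to $x_i$ otherwise. Lemma 7, applied to single coordinates, gives
$$\Big|\frac{\mathrm d}{\mathrm du}\mathbb E\,V(Z_u)\Big|\le e^{2\varepsilon^2}\,\mathbb E\|\gamma^{(t)}(Z_u)\|_1 .$$
Integrating over $u\in[0,1]$ proves the theorem. ∎

### C.2 Proof of Theorem 3

By Lemma 5, it suffices to construct restoring cells whose networks are balanced.

**Case 1.** Use one layer of $M=\lfloor d/b\rfloor$ agents with mean $z/2$, and let $Z=\operatorname{sign}\sum_ka_k$. For $|z|\ge1/2$, Hoeffding's inequality bounds the failure probability by $e^{-Mp^2/32}$. This is below $1/80$ when $p^2d\ge c_0:=282b$. Here $E^{\mathrm s}=0$, and every row and column of $E^{\mathrm a}$ has at most $bM\le d$ nonzero entries.

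**Case 2: the code.** By Bertrand's postulate there is an odd prime $q$ with $d/86\le q\le d/43$. Put $k_*=(q-1)/2$ and $N=q^2+32(q^2+q)\le44q^2$.

Index $a\in\{\pm1\}^{q^2}$ by the points of $\mathbb F_q^2$, and define $\operatorname{Enc}(a)\in\{\pm1\}^N$ as follows. Its first $q^2$ coordinates, called *plain*, equal $+1$. Each of the $q^2+q$ lines contributes $32$ further coordinates, each equal to the product of $a$ over a subset of that line.

We claim the subsets can be chosen so that, for Hamming distance $d_H$,
$$d_H(\operatorname{Enc}a,\operatorname{Enc}a')\ge6q\min\{d_H(a,a'),k_*\}.\tag{10}$$
Choose them uniformly and independently. A set of $k\le k_*$ points meets at least $k(q+1)-\binom k2\ge\frac34qk$ lines. So for a disagreement set of size $k$, with $\bar k=\min\{k,k_*\}$, the left side of (10) dominates a $\mathrm{Bin}(24q\bar k,1/2)$ variable. Hoeffding's inequality bounds the failure probability by $e^{-3q\bar k}$. The union bound over disagreement sets is at most
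$$\sum_{k\ge1}(q^2e^{-3q})^k+2^{q^2}e^{-q^2}<1,$$
which proves the claim.

**The decoder.** Let $n_-(a)$ count the entries equal to $-1$, and let $B\sim\mathrm{Bin}(q^2-1,\frac{1-p}2)$. By Chebyshev's inequality, $B$ lies in a set of at most $2q\le6k_*$ consecutive integers with probability at least $3/4$. Choose an integer $k_0$ with $\mathbb P(k_0\le B<k_0+k_*)\ge1/8$. Define
$$v(a)=5q\operatorname{clip}_{[0,k_*]}(n_-(a)-k_0),\qquad\psi(y)=\frac1N\min_a\big\{d_H(y,\operatorname{Enc}a)+v(a)\big\}.$$
Then $\delta_i(\psi)\le1/N$. For $a\ne a'$, (10) gives $|v(a)-v(a')|\le d_H(\operatorname{Enc}a,\operatorname{Enc}a')-2$. Hence $a$ attains the minimum whenever $d_H(y,\operatorname{Enc}a)\le1$.

Let $A$ have independent entries, each equal to $-1$ with probability $\frac{1-p}2+pe'$. Obtain $Y$ by flipping each coordinate of $\operatorname{Enc}A$ independently with probability $e$. The function $\Psi(e,e')=\mathbb E\psi(Y)$ is a polynomial, and the preceding observation gives
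$$\partial_e\Psi(0,0)=1,\qquad\Gamma:=\partial_{e'}\Psi(0,0)=\frac{5pq^3}N\,\mathbb P(k_0\le B<k_0+k_*)\ge\frac{pd}{6200}.$$
By hypothesis, $\sigma(1+\Gamma)>1$.

**The cell.** Each layer consists of $M$ blocks of $N$ agents. Every block in layer $\ell$ is drawn from a word by flipping coordinates independently with probability $e_\ell=\xi(2+x_\ell)$, where $0<\xi\le1/4$ and $x_\ell\in[-1,1]$.

In layer $0$ the word is all $+1$, and $x_0=z$. In layer $\ell\ge1$ the word is $\operatorname{Enc}a$, where $a$ lists the actions of the plain agents in the corresponding block of layer $\ell-1$.

Let $\bar\psi_0$ be the fraction of states equal to $-1$ in layer $0$. For $\ell\ge1$, let $\bar\psi_\ell$ be the average of $\psi$ over the blocks of layer $\ell$. Set
$$x_1=\operatorname{clip}_{[-1,1]}\Big(\frac\sigma\xi\big(\bar\psi_0-2\xi\big)\Big),\qquad x_{\ell+1}=\operatorname{clip}_{[-1,1]}\Big(\frac\sigma\xi\big(\bar\psi_\ell-\Psi(2\xi,2\xi)\big)\Big)\quad(\ell\ge1).$$
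The output is $Z=x_{\ell_*+1}$.

**The network is balanced.** Entries of $E^{\mathrm s}$ between consecutive layers are at most $\sigma/(MN)$. Entries from a last layer to the first layer of an adjacent cell are at most $\sigma/(bMN)$. All layers have $MN$ agents, so every row and column sum is at most $\sigma$. Each transition reads at most $q$ actions, and each action is read by at most $32(q+1)\le d$ transitions. Local transition probabilities are at least $\xi$.

**The cell is restoring.** Fix $\xi$ and let $M\to\infty$. The empirical law of the plain action blocks in layer $\ell-1$ approaches the product law with parameter $e'=e_{\ell-1}$. Given layer $\ell-1$, the blocks of layer $\ell$ are independent. Two applications of Chebyshev's inequality therefore give
$$\bar\psi_\ell-\Psi(e_\ell,e_{\ell-1})\to0$$
in probability, uniformly in $z$. Likewise $\bar\psi_0-e_0\to0$. Expanding $\Psi$ at the origin, and setting $x_{-1}=0$, we obtain
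$$x_{\ell+1}=\operatorname{clip}_{[-1,1]}(\sigma x_\ell+\sigma\Gamma x_{\ell-1})+O(\xi)+o_{\mathbb P}(1).$$

Consider this recursion without its error terms. If $z\ge1/2$, then $\min\{x_0,x_1\}\ge\sigma/2$, and
$$\min\{x_{\ell+2},x_{\ell+3}\}\ge\min\big\{1,\ \sigma(1+\Gamma)\min\{x_\ell,x_{\ell+1}\}\big\}.$$
So $x_{\ell_*+1}=1$ for some $\ell_*$ independent of $z$. By symmetry the value is $-1$ when $z\le-1/2$. The recursion is Lipschitz and has finitely many steps. Choosing first $\xi$ small and then $M$ large makes the cell restoring. ∎

### C.3 Proof of Corollary 4

For $\sigma\le1/100$, the upper bound follows from Theorem 2 and (1). For larger $\sigma$, any temperature above the stated bound exceeds $15d/(1-\sigma)$. Then $\sigma+dp<1$, and Theorem 1 gives locality.

For the lower bound, let $X=\max\{\sqrt d,\ \sigma d/(1-\sigma)\}$ and take $\tau=c'X$, where $c'$ is a small universal constant. For $d\ge d_0$ we have $\tau\ge1$, so $p\ge1/(3\tau)$ and $pX\ge1/(3c')$. If $c'$ is small enough, one of the two cases of Theorem 3 applies. ∎
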